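# Swapping Variables Can Take Exponential Time Even When Support Recovery Is Guaranteed

Claude

*Autonomous unpublished manuscript*

**Abstract.** SWAP is a greedy algorithm for sparse linear regression that keeps $k$ variables and repeatedly makes the exchange that most lowers the least-squares loss. Vats and Baraniuk proved that, given enough observations, it recovers the true support from every initialization when a correlation parameter $\gamma_k$ is below one. They left the number of iterations open. We construct instances with $\gamma_k$ arbitrarily close to zero on which SWAP always finds the true support, yet makes more than $2^{k/8}$ swaps from all but a $1/k$ fraction of the initial supports. This holds for every tie-breaking rule, without noise or with sufficiently small noise. We also prove that, if $\gamma_k$ is bounded away from one and there are enough observations, SWAP makes $O(k^2\rho_{2k}^{-1}\log(2k/\rho_{2k}))$ swaps, where $\rho_{2k}$ is the restricted eigenvalue. Our instances show that the exponent of $\rho_{2k}$ in this bound is optimal.

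## 1 Introduction

In sparse regression, we observe $y=X\beta^*+w$ and seek the support $S^*$ of the $k$-sparse vector $\beta^*$. Comparing the least-squares losses of all $\binom pk$ supports works under weak assumptions on $X$, but it is too slow. A natural substitute is to exchange one variable at a time.

Vats and Baraniuk (2013) analyze such an algorithm, called SWAP. Their conditions ensure that every support other than $S^*$ can be improved by one exchange. Since there are finitely many supports, SWAP must then end at $S^*$. This argument does not show that SWAP is efficient. The best bound they obtain for an arbitrary initialization is $2^k$ iterations, under an additional condition, and they pose the number of iterations as an open question in their Section 4.5.

In this paper, we show that the exponential cannot be removed from their theory, and we identify the parameter responsible for it.

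### 1.1 Overview

The recovery condition for SWAP is $\gamma_k<1$, where $\gamma_k$ measures correlations between the columns inside and outside $S^*$. The conditioning of $X$ is measured by a restricted eigenvalue $\rho_{2k}$. We prove the following when the noise is zero or sufficiently small.

- **(P1)** SWAP can make more than $2^{k/8}$ swaps from almost every initial support, even when $\gamma_k$ is arbitrarily small (Theorem 1 and Corollary 3).
- **(P2)** For each even $d\ge4$ and infinitely many $k$, an initial support that misses only $d$ true variables can lead to more than $(k/2d)^{d/2-1}$ swaps, again with $\gamma_k$ arbitrarily small (Corollary 3).
- **(P3)** If $\gamma_k$ is bounded away from one, the number of swaps is at most $1/\rho_{2k}$, up to a logarithm and a factor $O(k^2)$. No smaller power of $1/\rho_{2k}$ suffices, whatever polynomial factor is allowed (Theorem 2 and Corollary 3).

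In our instances, the false variables are nearly useless, so one expects SWAP to discard them at once. We arrange that, whenever a true variable enters, another true variable becomes even less useful and is discarded instead. The set of missing true variables then behaves like an odometer, and false variables stay in the support until it has finished counting.

### 1.2 Related Work

Polynomial iteration bounds are known for related exchange algorithms under restricted isometry or restricted condition number assumptions (Jain et al., 2011; Axiotis and Sviridenko, 2020), and for Gaussian matrices (Gamarnik and Zadik, 2017). For general matrices, Hazimeh and Mazumder (2018) study solutions that no swap can improve, and Singh and Sun (2025) prove finite termination of a swapping method. We know of no earlier superpolynomial lower bound for SWAP under its recovery conditions.

Long runs of local search are classical (Schäffer and Yannakakis, 1991), including for greedy rules (Jeroslow, 1973; Cohen et al., 2020) and for objectives with one local optimum (Horn et al., 1994). These results do not provide a least-squares problem with an exactly sparse solution and $\gamma_k<1$. The closest results for least squares are the exponential examples for the Lasso path (Mairal and Yu, 2012) and for Wolfe's minimum-norm-point method (De Loera et al., 2017).

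Like those two papers, we follow Klee and Minty (1972) in making a larger instance replay a smaller one. Placing a small gain before a large one to steer a greedy rule is also familiar from the local search literature. Our upper bound combines the one-step estimate in Appendix B of Vats and Baraniuk with the contraction argument for greedy selection (Natarajan, 1995).

## 2 Problem Formulation

Let $y=X\beta^*+w$, where $X\in\mathbb R^{n\times p}$. We assume the following.

- **(A1)** The support $S^*$ of $\beta^*$ has size $k$. Its elements are *active*, and the other variables are *inactive*.
- **(A2)** Each column satisfies $\|X_j\|_2^2=n$.
- **(A3)** The entries of $w$ are independent, centered, and sub-Gaussian with parameter $\sigma\ge0$.

Let $\Pi[S]$ be the orthogonal projection onto the span of the columns in $S$, and let $\Pi^\perp[S]=I-\Pi[S]$. The loss of $S$ is $\mathcal L(S)=\|\Pi^\perp[S]y\|_2^2$. It does not depend on the scaling of the columns.

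SWAP starts from a support of size $k$. At the support $S$, it finds $i\in S$ and $j\notin S$ that minimize $\mathcal L((S\setminus i)\cup j)$. It makes this swap if the loss strictly decreases, and otherwise returns $S$. We call $S^*\setminus S$ the *missing set* of $S$.

Section 3 describes the construction, Section 4 states and discusses the results, and Section 5 concludes. The proofs of the theorems are in the appendices.

## 3 The Construction: Detailed Description

Fix an even integer $q\ge2$ and an integer $m\ge1$. Set $k=4qm+2$ and

$$
W_b=(4q)^b,\qquad \epsilon_b=(10k)^{-3}25^{-b},\qquad \eta=\frac{\epsilon_{m+1}}{W_m},\qquad t_i=1+\frac iq .
$$

### 3.1 The Loss as a Function of the Missing Set

Let $z_1,\dots,z_k$ be linearly independent vectors in a Euclidean space, with Gram matrix $G$. Let $f$ be another vector, called the *target*. Write $P_A$ for the projection onto the span of $\{z_j:j\in A\}$, and define

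$$
L(A)=\|P_Af\|^2,\qquad x(A)=f-P_Af .
$$

Choose $U\in\mathbb R^{n\times k}$ with $U^TU=G^{-1}$. Put $\theta_j=\langle z_j,f\rangle$ and $y^\circ=U\theta$. By block inversion, the loss from regressing $y^\circ$ on the columns of $U$ *outside* $A$ is

$$
\theta_A^T(G_{AA})^{-1}\theta_A=L(A). \tag{1}
$$

Thus, we can design the vectors $z_j$ instead of the active columns. Deleting an index from $A$ corresponds to bringing that variable into the support.

Inserting $i$ into $A$ strictly increases $L$ unless $\langle z_i,x(A)\rangle=0$, in which case the projection is unchanged. We use two definitions.

- A set $A$ is *closed* if $\langle z_i,x(A)\rangle\ne0$ for every $i\notin A$.
- A transition from $A$ to $B=(A\setminus j)\cup i$, where $j\in A$ and $i\notin A$, is a *step* if $j$ is the unique minimizer of $L(A\setminus j)$ and $L(B)=L(A\setminus j)<L(A)$.

### 3.2 The Counter

For $b=0,\dots,m$, we define vectors $z_j$ indexed by a set $V_b$, two targets $f_b^0,f_b^1$, two sets $R_b^0,R_b^1\subseteq V_b$, and a number $M_b$. Superscripts are read modulo 2.

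At level 0, all three sets are empty, $M_0=0$, and the targets are orthogonal with squared norm 2.

At level $b\ge1$, we omit the subscript $b$ and mark objects of level $b-1$ with a prime. For $0\le i<q$, put

$$
N_i=W(1+t_it_{i+1}),\qquad M=\frac{W^2}{N_0-\epsilon-(1-\eta^2)M'} .
$$

Since $N_0=2W+4W'$, induction gives $0<M\le W/2$.

We introduce three groups of vectors. The groups are orthogonal to each other and to all earlier vectors. Throughout, $\pi\in\{0,1\}$ and $0\le i<q$.

1. Six vectors $u^\pi,v^\pi,f^\pi$, whose only nonzero inner products are

$$
\begin{gathered}
\|u^\pi\|^2=\|v^\pi\|^2=\langle f^\pi,v^\pi\rangle=W,\qquad \|f^\pi\|^2=2W,\\
\langle f^\pi,v^{\pi+1}\rangle=\eta W,\qquad \langle v^\pi,u^{\pi+1}\rangle=2\eta W,\\
\langle v^0,v^1\rangle=-\eta W,\qquad \langle f^0,f^1\rangle=\eta M .
\end{gathered}
$$

2. Orthogonal vectors $a_i^\pi$ with $\|a_i^\pi\|^2=(4t_i-2)W'+\eta^2M'-\epsilon\ge W'$.

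3. Vectors $e_i^\pi$ with squared norm $\epsilon$ and pairwise inner products $\eta\epsilon$.

The first group exists because its Gram matrix is positive definite: without the terms containing $\eta$, the least eigenvalue exceeds $W/3$, and those terms have absolute row sums at most $4\eta W$. The Gram matrix of the third group is at least $(\epsilon/2)I$.

We obtain $V$ from $V'$ by adding $2q$ *pairs* of indices $h_i^\pi,\bar h_i^\pi$, with

$$
z_{h_i^\pi}=v^\pi+t_iu^\pi+a_i^\pi+f'^{\,i},\qquad z_{\bar h_i^\pi}=z_{h_i^\pi}+e_i^\pi .
$$

We say that this pair has *position* $i$ in *half* $\pi$. Finally, we set $R^\pi=\{h_0^\pi,\bar h_0^\pi\}\cup R'^{\,0}$.

The norms were chosen so that

$$
\|z_{\bar h_i^\pi}\|^2=\|z_{h_i^\pi}\|^2+\epsilon=N_i+\eta^2M'<5W. \tag{2}
$$

Projecting onto the second and third groups of all levels gives, for any coefficients $g$,

$$
\Big\|\sum_{j\in V_m}g_jz_j\Big\|^2\ge\sum_{\{h,\bar h\}}\Big[W_{b-1}(g_h+g_{\bar h})^2+\frac{\epsilon_b}2g_{\bar h}^2\Big]\ge\sum_{\{h,\bar h\}}\frac{\epsilon_b}{6}(g_h^2+g_{\bar h}^2), \tag{3}
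$$

where $b$ is the level of the pair. In particular, the $z_j$ are linearly independent.

### 3.3 The Gate

One more pair steers SWAP to the start of the counter. Let $R=R_m^0$, which consists of one pair from each level. Let $\phi$ be the vector in the span of $\{z_j:j\in V_m\}$ whose inner products $\mu_j=\langle z_j,\phi\rangle$ vanish on $R$ and satisfy

$$
\mu_h=-\mu_{\bar h}=\big\lceil\sqrt{W_b}\,\big\rceil
$$

for every other pair of level $b$. For these indices, $W_b\le\mu_j^2\le2W_b$.

Put $\Phi=\|\phi\|^2$. Take two new orthogonal directions $a_\star,e_\star$ with $\|a_\star\|^2=\Phi$ and $\|e_\star\|^2=\epsilon_0$, and define

$$
z_\star=\phi+a_\star,\qquad z_{\bar\star}=z_\star+e_\star,\qquad f=a_\star+\tau f_m^0,
$$

where $\tau>0$ is small. The active set is $S^*=V_m\cup\{\star,\bar\star\}$, which has size $k$. Let $D=R\cup\{\star,\bar\star\}$.

### 3.4 The Measurement Matrix

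Define $U$, $\theta$, and $y^\circ$ from these $k$ vectors and $f$ as in Section 3.1. Choose $p-k$ unit vectors $\xi_l$, orthogonal to the columns of $U$, with

$$
|\langle\xi_l,\xi_{l'}\rangle|\le\frac1{4k}\qquad(l\ne l'). \tag{4}
$$

If $n\ge p$, they can be orthonormal. If $n\ge65k^2\log p$, use normalized random sign vectors in dimension $n-k$. By Hoeffding's inequality, (4) fails with probability at most $p^2e^{-(n-k)/(32k^2)}<1$.

The active columns are those of $U$. The inactive columns are $\xi_l+\delta y^\circ$, where $\delta>0$ is small. The noiseless response is $U(\theta+\kappa\mathbf 1)$, where a small $\kappa>0$ makes all $k$ coefficients nonzero. Normalizing the columns and rescaling the coefficients gives $X$ and $\beta^*$. We choose $\tau$, $\delta$, and $\kappa$ in that order.

## 4 Theoretical Analysis

### 4.1 Some Important Parameters

We use the parameters of Vats and Baraniuk. Let $\beta_{\min}=\min_{j\in S^*}|\beta_j^*|$, $\Sigma=X^TX/n$, and $\Sigma^B=X^T\Pi^\perp[B]X/n$. Let $\rho_{2k}$ be the least eigenvalue of $\Sigma_{BB}$ over all $B\supseteq S^*$ with $|B|\le2k$. Writing $A=S^*\setminus S$, define

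$$
\gamma_k=\max_{|S|=k,\ S\ne S^*}\ \min_{i\in S\setminus S^*}\frac{\big\|\Sigma^{S\setminus i}_{iA}(\Sigma^{S\setminus i}_{AA})^{-1}\big\|_1^2}{\Sigma^{S\setminus i}_{ii}},\qquad
\zeta=\max_{i\notin S^*}\big\|\Sigma_{iS^*}\Sigma_{S^*S^*}^{-1}\big\|_1^2 .
$$

Without noise, and with $\rho_{2k}>0$, their recovery condition for SWAP is $\gamma_k<1$. The corresponding condition for Orthogonal Matching Pursuit (OMP) is $\zeta<1$ (Tropp, 2004).

### 4.2 Statement of the Main Results

Theorem 1 gives the lower bound, Theorem 2 gives the upper bound, and Corollary 3 draws the consequences.

#### 4.2.1 A Lower Bound

**Theorem 1.** *Let $q\ge2$ be even, $m\ge1$, $k=4qm+2$, and $\gamma\in(0,1)$. Let $p\ge2k$ and $n\ge\min\{p,\,65k^2\log p\}$. There exist $X$ and $\beta^*$ satisfying (A1)–(A2), a set $D\subset S^*$ of size $2m+2$, and $w_0>0$ such that*

$$
\gamma_k\le\gamma,\qquad \zeta\le\gamma,\qquad 1/\rho_{2k}\le(10k)^9(2500q)^m,
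$$

*and the following hold whenever $\|w\|_2\le w_0$, for every tie-breaking rule.*

1. *SWAP returns $S^*$ from every initial support of size $k$.*
2. *If the initial support is disjoint from $D$, then SWAP makes more than $2q^m$ swaps.*

The proof is in Appendix A. Under (A3), the condition on $w$ holds with probability at least $1-n\sigma^2/w_0^2$.

#### 4.2.2 An Upper Bound

**Theorem 2.** *Suppose that (A1)–(A3) hold, $\rho_{2k}>0$, $\gamma_k<1$, and*

$$
n\ge\frac{16\sigma^2\big(4k+6\log\binom pk\big)}{(1-\sqrt{\gamma_k})^2\rho_{2k}^2\beta_{\min}^2}.
$$

*With probability at least $1-1/\binom pk$, SWAP returns $S^*$ from every initial support of size $k$, and the number of swaps is at most*

$$
\frac{5k^2}{(1-\gamma_k)\rho_{2k}}\log\frac{4k^2}{\rho_{2k}} .
$$

The proof is in Appendix B. The bound on the number of swaps does not depend on the magnitudes of the coefficients.

#### 4.2.3 Consequences

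**Corollary 3.** *Fix $\gamma\in(0,1)$. The following hold for noiseless instances with $\gamma_k\le\gamma$ and $\rho_{2k}>0$.*

1. *For infinitely many $k$, there is an instance with $p=k^3$ and $n=O(k^2\log k)$ on which a uniformly random initial support leads to more than $2^{k/8}$ swaps with probability at least $1-1/k$.*
2. *For every even $d\ge4$ and infinitely many $k$, there are an instance and an initial support missing exactly $d$ active variables that lead to more than $(k/2d)^{d/2-1}$ swaps.*
3. *There are no constants $C$ and $c\in[0,1)$ such that the number of swaps is always at most $C(npk)^C\rho_{2k}^{-c}$.*

*Proof.* For the first claim, take $q=2$ in Theorem 1. A random support meets $D$ with probability at most $|D|k/p\le1/k$.

For the second, take $m=d/2-1$ and start with missing set $D$. Then $q=(k-2)/(2d-4)\ge k/2d$.

For the third, take $n=p=2k$ and fix an even $q$ with $q\ge2(2500q)^c$. The number of swaps multiplied by $\rho_{2k}^c$ is at least $2^m/(10k)^9$. As $m\to\infty$, this exceeds every polynomial in $k$. ∎

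### 4.3 Example

Take $q=2$ and consider level 1 with target $f_1^0$. Then $W=8$, $N_0=20$, and $N_1=32$. The counter passes through the following sets.

| $A$ | $\{h_0^0,\bar h_0^0\}$ | $\{\bar h_0^0,h_1^0\}$ | $\{h_1^0,\bar h_1^0\}$ | $\{\bar h_1^0,h_0^1\}$ | $\{h_0^1,\bar h_0^1\}$ |
|---|---|---|---|---|---|
| $L(A)$ | $\frac{64}{20-\epsilon_1}$ | $\frac{64}{20}$ | $\frac{64}{32-\epsilon_1}$ | $\frac{64}{32}$ | $\frac{64\eta^2}{20-\epsilon_1}$ |

Small and large gains alternate. At a higher level, the small gain is so small that SWAP takes it only after the lower levels have finished. The large gain then switches the target of the level below, which starts it again.

### 4.4 Discussion

**Remark 4 (The Instances Are Easy).** Since $\zeta<1$, OMP solves our noiseless instances in $k$ steps. Moreover, Appendix B shows that every support is joined to $S^*$ by at most $k$ improving swaps. The long run comes from always choosing the best swap.

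**Remark 5 (The Earlier Iteration Bound).** Under a condition on a further parameter $\nu_d$, Vats and Baraniuk (Appendix C) bound the number of iterations by $2^k$. They improve this to $d\binom kd$ when at most $d\le\lceil k/2\rceil$ active variables are missing. Without noise, the condition is $\nu_d<1$, where we read the definition of $\nu_d$ with distinct indices $i,j$.

Our instances satisfy this condition. The numerator of $\nu_d$ is a sum of two squared $\ell_1$ norms. Each is taken over the coefficients on $(S^*\setminus S)\cup j$ when an inactive column is regressed on $(S\cup S^*)\setminus i$. At $\delta=0$, only the coefficient on $j$ can be nonzero, and (4) bounds it by $1/(3k)$. The denominator is at least $3/4$, so $\nu_d\le k^{-2}$ for small $\delta$.

Hence their bounds can be improved only by a constant factor in the exponent. We do not determine the best exponent of $k$ for fixed even $d$, which lies between $d/2-1$ and $d$.

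**Remark 6 (Conditioning and Noise).** Our exponential instances have exponentially small $\rho_{2k}$. By Theorem 2, this is unavoidable when $\sigma=0$ and $\gamma_k$ is bounded away from one. The tolerance $w_0$ is also very small, and we claim no lower bound at a fixed signal-to-noise ratio.

**Remark 7 (Size of the Numbers).** For fixed $\gamma$ and $n=p=2k$, the Gram matrix of the unnormalized columns and the response can be taken rational with $\operatorname{poly}(k)$ bits. Indeed, $M_b$ is a fractional linear function of $M_{b-1}$, and $\Phi$ is found by solving a linear system.

Each comparison of losses that restricts $\tau$, $\delta$, or $\kappa$ is a sign condition on a polynomial in that parameter. By Cramer's rule, its degree and coefficient lengths are polynomial in $k$, so its positive roots are at least $2^{-\operatorname{poly}(k)}$. The conditions on $\gamma_k$, $\zeta$, and $\rho_{2k}$ only require $\delta\|y^\circ\|$ to be inverse polynomial in $k$ and the condition number of $G$.

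## 5 Conclusions

The recovery conditions for SWAP exclude false local minima, but they allow exponentially long runs, even from a random initialization. When $\gamma_k$ is bounded away from one and the noise is small, the worst-case number of swaps is governed by $1/\rho_{2k}$, with exponent exactly one. It remains open to find the exact dependence on the number of initially missing variables, and to decide whether the factor $1/(1-\gamma_k)$ in Theorem 2 is necessary.

## Appendix A. Proof of Theorem 1

### A.1 Analysis of the Counter

Write $L_b^\pi$ and $x_b^\pi$ for $L$ and $x$ with target $f_b^\pi$. Let $T_0=0$ and $T_b=q(T_{b-1}+2)$, so that $T_m\ge2q^m$.

**Lemma 8.** *For $0\le b\le m$ and $\pi\in\{0,1\}$, there is a sequence $R_b^\pi=A_0,\dots,A_{T_b}=R_b^{\pi+1}$ with the following properties for the target $f_b^\pi$.*

- *(a) Each transition is a step and lowers $L_b^\pi$ by more than $\epsilon_{b+1}$.*
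- *(b) Each $A_r$ is closed within $V_b$.*
- *(c) The first and last values of $L_b^\pi$ are $M_b$ and $\eta^2M_b$.*
- *(d) $\langle x_b^0(A_r),x_b^1(A_r)\rangle\ge0$, with equality for $r=T_b$.*

*Proof.* Level 0 is trivial. Assume the lemma at level $b-1$, and use the prime convention of Section 3.2. Write $h_i=h_i^\pi$ for $i<q$ and $h_q=h_0^{\pi+1}$, and similarly for $\bar h_i$.

For $i=0,\dots,q-1$ in turn, the sequence consists of:

- **Type I:** the sets $\{h_i,\bar h_i\}\cup A'$, where $A'$ runs through the sequence for $f'^{\,i}$, from $R'^{\,i}$ to $R'^{\,i+1}$;
- **Type II:** the set $\{\bar h_i,h_{i+1}\}\cup A'$, where $A'=R'^{\,i+1}$.

It ends with $\{h_q,\bar h_q\}\cup R'^{\,q}$, which equals $R^{\pi+1}$ because $q$ is even. There are $T_b$ transitions.

*Projections.* For $A'\subseteq V'$ and a new index $s$, let $\tilde z_s=z_s-P_{A'}z_s$. This replaces the summand $f'^{\,i}$ of $z_s$ by $x'^{\,i}(A')$. Since $f^\pi$ is orthogonal to the lower levels,

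$$
P_{\{s\}\cup A'}f^\pi=\frac{\langle f^\pi,z_s\rangle}{\|\tilde z_s\|^2}\,\tilde z_s .
$$

Here $\langle f^\pi,z_s\rangle$ equals $W$ in half $\pi$ and $\eta W$ in the other half. If $s$ is unbarred, inserting its partner leaves this projection unchanged. The reason is that the difference of their vectors is orthogonal to $f^\pi$, to $z_s$, and to the lower levels.

Put $N(A)=W^2/L^\pi(A)$. By (2), for $i<q$ and every $A'\subseteq V'$,

$$
\begin{aligned}
N(\{\bar h_i\}\cup A')&=N_i+\eta^2M'-L'^{\,i}(A'),\\
N(\{h_i\}\cup A')=N(\{h_i,\bar h_i\}\cup A')&=N_i+\eta^2M'-L'^{\,i}(A')-\epsilon .
\end{aligned} \tag{5}
$$

*Closedness of Types I and II.* Let $s=h_i$ for Type I and $s=\bar h_i$ for Type II. Put $N=\|\tilde z_s\|^2$ and $x=f^\pi-(W/N)\tilde z_s$. By induction, $\eta^2M'\le L'^{\,i}(A')\le M'$. Thus,

$$
N_i-2W'\le N<N_i\quad\text{for Type I},\qquad N=N_i\quad\text{for Type II}. \tag{6}
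$$

For $j\in V'\setminus A'$, we have $\langle z_j,x\rangle=-(W/N)\langle z_j,x'^{\,i}(A')\rangle\ne0$ by induction.

Next, let $j$ be a new index at position $l$, in a pair other than that of $s$. Define

$$
c=\langle x'^{\,l}(A'),x'^{\,i}(A')\rangle+\eta\epsilon\,\mathbf 1\{j\text{ and }s\text{ are both barred}\}.
$$

The inner product is a squared norm if $l\equiv i\pmod 2$, and is nonnegative by (d) otherwise. With Cauchy–Schwarz, this gives $0\le c\le3W'$. Direct calculation shows that

$$
\frac NW\langle z_j,x\rangle=
\begin{cases}
(N-N_i)-Wt_i(t_l-t_{i+1})-c,& j\text{ in half }\pi,\\[2pt]
\eta(N-N_i)-\eta W\big[t_i(2-t_{i+1})+2(t_l-1)\big]-c,& j\text{ in half }\pi+1 .
\end{cases}
$$

If $j$ is in half $\pi$ and $l<i$, this is at least $-2W'+8W'-3W'>0$.

In every other case, all three terms are nonpositive. The first vanishes only for Type II, and the second only if $j\in\{h_{i+1},\bar h_{i+1}\}$. When both vanish, the inner product in $c$ is zero by (d), so $c=0$ exactly when $j=h_{i+1}$.

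Finally, for Type II, $\langle z_{h_i},x\rangle=W\epsilon/N\ne0$. Therefore, inserting $h_{i+1}$ into $\{\bar h_i\}\cup R'^{\,i+1}$ leaves the projection unchanged. For both types, $x$ is the residual and the set is closed.

*The last set.* The set $A=R^{\pi+1}$ is of Type I for the target $f^{\pi+1}$. Every $j$ in $V'$ or in half $\pi+1$ satisfies $\langle z_j,f^\pi\rangle=\eta\langle z_j,f^{\pi+1}\rangle$. Hence

$$
P_Af^\pi=\eta P_Af^{\pi+1}. \tag{7}
$$

Together with (5) and the definition of $M$, this proves (c). It also gives $\langle z_j,x^\pi(A)\rangle=\eta\langle z_j,x^{\pi+1}(A)\rangle\ne0$ for all such $j\notin A$. For $j$ in half $\pi$, we have $\langle z_j,x^\pi(A)\rangle\ge W-\eta\sqrt{5WM}>0$. This completes (b).

*Steps.* The best deletion is the one that raises $N$ most. Note that $\eta^2M'<\epsilon$. We apply (5) in three cases.

1. *Type I, with $A'$ not last.* The deletion prescribed at level $b-1$ raises $N$ by more than $\epsilon$, and by more than any other deletion from $A'$. Deleting $h_i$ raises $N$ by $\epsilon$, and deleting $\bar h_i$ has no effect. The prescribed insertion leaves $N$ unchanged.

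2. *Type I, with $A'$ last.* A deletion from $A'$ raises $N$ by at most $\eta^2M'$. Thus $h_i$ is the unique best deletion. As shown above, inserting $h_{i+1}$ then has no effect.

3. *Type II.* Any deletion that keeps $\bar h_i$ gives $N\le N(\{\bar h_i\})<N_i+\epsilon$. Deleting $\bar h_i$ gives $N\ge N_{i+1}-2W'\ge N_i+6W'$ if $i<q-1$. If $i=q-1$, it gives $N=W^2/(\eta^2M)>6W$. Thus $\bar h_i$ is the unique best deletion, and inserting $\bar h_{i+1}$ then has no effect.

Every transition is therefore a step that raises $N$ by at least $\epsilon$, from a value with $N+\epsilon<5W$. It lowers $L^\pi$ by at least $W^2/N-W^2/(N+\epsilon)>\epsilon/25$. This proves (a).

For (d), we use $\langle x^0(A),x^1(A)\rangle=\eta M-\langle P_Af^\pi,f^{\pi+1}\rangle$. For Types I and II, this equals $\eta(M-L^\pi(A))$, which is nonnegative by (a) and (c). For the last set, it is zero by (7). ∎

### A.2 Analysis of the Gate

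Write $\Lambda(A)=\|P_A\phi\|^2$ for $A\subseteq V_m$. Note that $\Lambda(R)=0$.

**Lemma 9.** *Let $R\subsetneq A\subseteq V_m$ and $\Lambda=\Lambda(A)$. Then $\Lambda\ge1/5$. Some deletion from $A\setminus R$ lowers $\Lambda$ by at least $100\epsilon_0\Lambda$, while every deletion from $R$ lowers it by at most $4\epsilon_0\Lambda$.*

*Proof.* For any $j\in A\setminus R$, (2) gives $\Lambda\ge\mu_j^2/\|z_j\|^2\ge1/5$.

Write $P_A\phi=\sum_{j\in A}g_jz_j$. Let $r_j$ be the distance from $z_j$ to the span of the other vectors in $A$. Deleting $j$ lowers $\Lambda$ by exactly $g_j^2r_j^2$.

Let $j\in A\setminus R$ have level $b$. If its partner is not in $A$, then (3) gives $r_j^2\ge W_{b-1}$, so $\mu_j^2/r_j^2\le8q\le10k\Lambda$. If its partner is in $A$, then (3) gives $r_j^2\ge\epsilon_b/6$. Projecting $\phi$ onto the difference of the two vectors gives $\Lambda\ge4\mu_j^2/\epsilon_b$, so again $\mu_j^2/r_j^2\le10k\Lambda$.

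Since $\Lambda=\sum_{j\in A\setminus R}g_j\mu_j$, some such $j$ has $g_j\mu_j\ge\Lambda/k$. For this index,

$$
g_j^2r_j^2\ge\frac{(\Lambda/k)^2}{10k\Lambda}=100\epsilon_0\Lambda .
$$

Now let $\{h,\bar h\}\subseteq R$ have level $b$, and put $e=z_{\bar h}-z_h$. Then $\langle P_A\phi,e\rangle=\langle\phi,e\rangle=0$. Hence $g_{\bar h}$ equals $-\eta$ times the sum of the other barred coefficients of level $b$. By (3),

$$
|g_{\bar h}|\le\eta\sqrt{6k\Lambda/\epsilon_m}\le\sqrt\Lambda,\qquad |g_h+g_{\bar h}|\le\sqrt\Lambda .
$$

Both coefficients are thus at most $2\sqrt\Lambda$ in magnitude. Since $r_h^2,r_{\bar h}^2\le\epsilon_b\le\epsilon_0$, the claim follows. ∎

From now on, $L$ refers to the full system with target $f=a_\star+\tau f_m^0$. Let $A_0,\dots,A_{T_m}$ be the sequence of Lemma 8 for $f_m^0$, and consider

$$
D,\quad R\cup\{\bar\star\},\quad A_0=R,\quad A_1,\ \dots,\ A_{T_m}. \tag{8}
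$$

**Lemma 10.** *For all sufficiently small $\tau>0$, the following hold.*

- *(a) If $D\subsetneq A\subseteq S^*$, then $\min_{j\in A\setminus D}L(A\setminus j)<\min_{j\in D}L(A\setminus j)$.*
- *(b) The first two transitions of (8) are unique best deletions and strictly lower $L$. The others are steps. Every set after $D$ is closed and has $L>0$.*

*Proof.* At $\tau=0$, every $A\subseteq V_m$ satisfies $L(A)=0$ and

$$
L(A\cup\{\star\})=L(A\cup\{\star,\bar\star\})=\frac{\Phi^2}{2\Phi-\Lambda(A)},\qquad
L(A\cup\{\bar\star\})=\frac{\Phi^2}{2\Phi+\epsilon_0-\Lambda(A)} .
$$

Claim (a) at $\tau=0$ follows from Lemma 9, because $100\epsilon_0\Lambda$ exceeds both $4\epsilon_0\Lambda$ and $\epsilon_0$.

The same formulas show that $\star$ is the only deletion that lowers $L(D)$, and that $\bar\star$ is the only deletion that lowers $L(R\cup\{\bar\star\})$. They also show that every insertion into $R\cup\{\bar\star\}$ raises $L$, and that inserting $\star$ or $\bar\star$ into any $A_r$ raises $L$.

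The resulting strict inequalities are finite in number, so they persist for small $\tau>0$. The remaining claims follow from Lemma 8, since $L(A)=\tau^2L_m^0(A)$ for $A\subseteq V_m$. ∎

### A.3 Bounds on the Parameters

By (3), $\Phi\le6\|\mu\|^2/\epsilon_m\le12kW_m/\epsilon_m$. Projecting $\phi$ onto the difference of a pair outside $R$ shows that $\Phi\ge1$. By (2),

$$
\lambda_{\max}(G)\le\operatorname{tr}G\le5kW_m+4\Phi+1\le54kW_m/\epsilon_m .
$$

For any $g\in\mathbb R^k$, put $v=\sum_{j\in V_m}g_jz_j$ and $s=g_\star+g_{\bar\star}$. Then

$$
Q:=g^TGg=\|v+s\phi\|^2+s^2\Phi+\epsilon_0g_{\bar\star}^2 .
$$

It follows that $\|v\|^2\le2Q$, $s^2\le Q$, and $g_{\bar\star}^2\le Q/\epsilon_0$. Using (3), we obtain $\|g\|^2\le12Q/\epsilon_m+5Q/\epsilon_0\le17Q/\epsilon_m$. The condition number of $G$ is therefore at most

$$
K:=10^9k^7(2500q)^m .
$$

Since $U^TU=G^{-1}$, the Gram matrix of the normalized active columns has least eigenvalue at least $1/K$.

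At $\delta=0$, the active and inactive columns are orthogonal. By (4), the Gram matrix of any $k$ of the $\xi_l$ has least eigenvalue at least $3/4$. Hence $\rho_{2k}\ge1/K$ and $\gamma_k=\zeta=0$. By continuity, all sufficiently small $\delta$ give $\gamma_k,\zeta\le\gamma$ and $1/\rho_{2k}\le2K\le(10k)^9(2500q)^m$.

### A.4 The Run of SWAP

First take $y=y^\circ$. Let $S$ have missing set $A$ and inactive part $I$, so that $|I|=|A|$. Let $\Xi_I$ have the columns $\xi_l$ for $l\in I$, and define

$$
\psi(I)=\max_\alpha\big(2\cdot\mathbf 1^T\alpha-\|\Xi_I\alpha\|^2\big)=\mathbf 1^T(\Xi_I^T\Xi_I)^{-1}\mathbf 1 .
$$

Projecting out the active columns of $S$ and using (1) gives

$$
\mathcal L(S)=\min_\alpha\Big[(1-\delta\mathbf 1^T\alpha)^2L(A)+\|\Xi_I\alpha\|^2\Big]=\frac{L(A)}{1+\delta^2\psi(I)L(A)} . \tag{9}
$$

By (4), the absolute off-diagonal row sums of $\Xi_I^T\Xi_I$ are at most $1/4$. Every entry of the unique maximizer defining $\psi(I)$ is therefore within $1/3$ of 1. Consequently,

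$$
\psi(I\setminus l)<\psi(I)\qquad\text{for every }l\in I. \tag{10}
$$

As $\delta\to0$, the loss (9) tends to $L(A)$. We choose $\delta>0$ small enough to preserve every strict inequality between values of $L$.

*Missing sets $A\supsetneq D$.* Consider the swap that brings in the best $j\in A\setminus D$ and removes an inactive variable. By Lemma 10(a) and the monotonicity of $L$, it lowers the loss and is strictly better than every swap that brings in an element of $D$. Thus, SWAP does not stop, and the missing set still contains $D$. Since no support is repeated, the missing set eventually equals $D$.

*Missing sets in (8).* Let $B$ follow $A$ in (8), let $j$ be the deleted index, and put $F=A\setminus j$. Each of the following swaps leads to a value of $L$ strictly larger than $L(F)$:

- a swap that brings in an inactive variable, because its missing set contains $A$;
- a swap that brings in an active variable other than $j$, because $j$ is the unique best deletion;
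- a swap that brings in $j$ and removes an active variable outside $B$, because $B$ is closed and $x(B)=x(F)$.

The best swap therefore leads to $F$ or $B$, and it strictly lowers the loss. For the first two transitions, $F=B$. For the others, $L(B)=L(F)>0$, and reaching $F$ requires removing an inactive variable. By (9) and (10), the swap that leads to $B$ is strictly better.

Hence SWAP traverses all of (8), making at least $T_m+2>2q^m$ swaps. This conclusion rests on finitely many strict inequalities between losses. With $X$ fixed, it therefore holds for every $y$ in a neighborhood of $y^\circ$.

Choose $\kappa>0$ so that $U(\theta+\kappa\mathbf 1)$ lies in this neighborhood and has no zero coefficient. Then choose $w_0$ so that $y$ stays in the neighborhood and condition (11) below holds whenever $\|w\|_2\le w_0$. Appendix B shows that (11) forces SWAP to return $S^*$ from every initial support. ∎

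## Appendix B. Proof of Theorem 2

Divide $X$, $y$, and $w$ by $\sqrt n$, and write $\rho=\rho_{2k}\le1$ and $\gamma=\gamma_k$. Consider the event

$$
\|\Pi[S\cup S^*]w\|\le\lambda:=\tfrac14(1-\sqrt\gamma)\rho\beta_{\min}\qquad\text{for all }|S|=k. \tag{11}
$$

For a projection $\Pi$ of rank $s$, the inequality of Hsu et al. (2012) gives, in this scaling,

$$
\Pr\big(n\|\Pi w\|^2>\sigma^2(s+2\sqrt{st}+2t)\big)\le e^{-t}.
$$

Take $s\le2k$ and $t=2\log\binom pk$. Since $s+2\sqrt{st}+2t\le2s+3t$, a union bound shows that (11) has probability at least $1-1/\binom pk$. The rest of the proof is deterministic.

Fix $S\ne S^*$ of size $k$, with missing set $A$. Put $E=\|\Pi^\perp[S]X\beta^*\|^2$ and $\Delta=\mathcal L(S)-\mathcal L(S^*)$. With $w_1=\Pi[S\cup S^*]w$, we have

$$
\Delta=\|\Pi^\perp[S](X\beta^*+w_1)\|^2-\|\Pi^\perp[S^*]w_1\|^2 .
$$

Since $E\ge\rho\|\beta_A^*\|^2\ge16\lambda^2$, it follows that

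$$
E/2\le\Delta\le2E. \tag{12}
$$

In particular, $S^*$ uniquely minimizes the loss among supports of size $k$.

Let $i\in S\setminus S^*$ attain the minimum in the definition of $\gamma_k$. Put $H=\Sigma_{AA}^{S\setminus i}$ and $\Gamma=\|H\beta_A^*\|_\infty$, and let $j\in A$ attain this maximum. The matrix $H$ is a Schur complement of a block of $\Sigma$ whose index set contains $S^*$ and has size at most $2k$. Hence $H\succeq\rho I$, and

$$
\Gamma\ge\rho\beta_{\min},\qquad \Gamma^2\ge\frac{\rho\,\beta_A^{*T}H\beta_A^*}{k}\ge\frac{\rho E}{k}.
$$

Let $u_i$ and $u_j$ be the unit vectors along $\Pi^\perp[S\setminus i]X_i$ and $\Pi^\perp[S\setminus i]X_j$. Hölder's inequality gives

$$
|\langle u_i,X\beta^*\rangle|=\frac{|\Sigma_{iA}^{S\setminus i}H^{-1}H\beta_A^*|}{(\Sigma_{ii}^{S\setminus i})^{1/2}}\le\sqrt\gamma\,\Gamma,\qquad
|\langle u_j,X\beta^*\rangle|=\frac{\Gamma}{(\Sigma_{jj}^{S\setminus i})^{1/2}}\ge\Gamma .
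$$

By (11), both unit vectors have inner product at most $\lambda\le(1-\sqrt\gamma)\Gamma/4$ with $w$ in absolute value. Exchanging $i$ for $j$ therefore lowers the loss by

$$
\langle u_j,y\rangle^2-\langle u_i,y\rangle^2\ge(\Gamma-\lambda)^2-(\sqrt\gamma\,\Gamma+\lambda)^2\ge\frac{(1-\gamma)\Gamma^2}{2}\ge\frac{(1-\gamma)\rho}{4k}\,\Delta .
$$

The best swap does at least as well. Thus, SWAP stops only at $S^*$, and each swap multiplies $\Delta$ by at most $1-(1-\gamma)\rho/(4k)$.

To count the swaps, group the iterates $S\ne S^*$ by the value $B=\max_{l\in A}|\beta_l^*|$. There are at most $k$ groups. Within a group, $\rho B^2\le E\le k^2B^2$, so (12) places $\Delta$ in $[\rho B^2/2,\,2k^2B^2]$. Each group therefore contains at most

$$
1+\frac{4k}{(1-\gamma)\rho}\log\frac{4k^2}{\rho}
$$

iterates. Summing over the groups proves the theorem. ∎
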